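# Sequent calculi of quasiary predicates with cut: no finite stock of unessential names replaces the predicate complement

Claude

*Autonomous unpublished manuscript*

The completeness theorems for sequent calculi of pure first-order logics of partial quasiary predicates use infinitely many totally unessential names. We study how many such names a derivation needs when cut is allowed and length is unrestricted. For every $n\ge3$ we construct a valid sequent that has three names and no predicate complement. In the calculi with the complement and cut, it is derivable with three totally unessential names. In the complement-free calculi for T-, F- and TF-consequence, even with cut and weakening, it needs at least $n+1$ such names at once. With weakening, $n+2$ suffice. In classical terms, there are monotone sequents provable in LK with three free variables per sequent whose monotone proofs need arbitrarily many.

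**Key words:** logic, partial predicate, predicate complement, sequent calculus, unessential name, lower bound.

## Introduction

A quasiary predicate may depend on infinitely many names, so a name that is absent from a formula cannot automatically serve as an eigenvariable. Logics of such predicates therefore reserve a set $V_T$ of totally unessential names [1, 2]. Nikitchenko, O. Shkilniak and S. Shkilniak [1] constructed sequent calculi for these logics, with and without the predicate complement $\sim$, and proved them sound and complete for infinite $V_T$. It follows that the complement is never needed to derive a sequent that does not contain it.

The purpose of this work is to find out how much of this survives when $V_T$ is finite. We strengthen the calculi by cut, which permits lemmas, and by weakening, which permits a name to be released and used again. One might expect that the complement could then be removed from a derivation with $k$ unessential names at the price of $f(k)$ names, for some function $f$. We show that for T-, F- and TF-consequence no such function exists, already for $k=3$. For our examples the number of names needed is determined to within one.

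The closest earlier results are of two kinds. Monk [3], Maddux [4], and Hirsch, Hodkinson and Maddux [5] studied classical statements whose proofs need many variables. Their lower bounds hold in the presence of negation, so they do not measure what negation saves. Atserias, Galesi and Pudlák [6] showed that negation can be removed from propositional proofs of monotone sequents at quasipolynomial cost, and Baaz and Leitsch [7] studied the length of first-order proofs with monotone cuts. We know of no earlier result showing that removing negation can cost unboundedly many variables.

Several ideas in the proof are borrowed. The use of a binary tree to exhaust a bounded memory is the pebbling argument of [8]. Evaluating quantifiers over configurations of bounded size follows [4]. Our ordered back-and-forth condition is that of positive Ehrenfeucht–Fraïssé games [9], and the group twist in Section 2 is in the spirit of [10].

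Undefined notions are understood as in [1]. We begin by recalling what the proofs need.

## 1. Languages and sequent calculi

**Formulas.** Formulas are built from predicate symbols and indicators $Eu$ by $\neg$, $\vee$, extended renominations $R$, quantifiers $\exists u$, and $\sim$. We abbreviate $\Theta\wedge\Theta'=\neg(\neg\Theta\vee\neg\Theta')$ and $\forall u\Theta=\neg\exists u\neg\Theta$.

Fix three names $x,y,z\notin V_T$. The set $fn(\Theta)$ of *free names* is defined as follows:

- $fn(q)=\{x,y,z\}$ for a predicate symbol $q$, and $fn(Eu)=\{u\}$;
- $fn(\neg\Theta)=fn({\sim}\Theta)=fn(\Theta)$ and $fn(\Theta\vee\Theta')=fn(\Theta)\cup fn(\Theta')$;
- $fn(\exists u\Theta)=fn(\Theta)\setminus\{u\}$;
- $fn(R\Theta)$ results from $fn(\Theta)$ by replacing the upper names of $R$ with the corresponding lower ones and discarding $\bot$.

A formula without free names is a *sentence*. The usual set $\nu(\Theta)$ of unessential names is the complement of the set given by the same recursion with $V\setminus V_T$ in place of $\{x,y,z\}$. Thus no name in $\nu(\Theta)$ is free in $\Theta$.

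**Basic sequent forms.** We write sequents as $\Gamma\vdash\Delta$ with finite sets $\Gamma,\Delta$, and read forms from conclusion to premises. The calculi of [1] for T-, F- and TF-consequence share the following forms.

1. *Equivalent transformations.* These delete empty renominations, identical pairs, and pairs whose upper name lies in $\nu(\Theta)$. They also convolve renominations, move them through connectives, and evaluate them on indicators. Further forms move a negated indicator to the other side without its negation, and simplify a primitive formula when $Eu$ on the right shows that $u$ has no value.
2. *Decomposition* of $\neg\neg\Theta$, $\Theta\vee\Theta'$ and $\neg(\Theta\vee\Theta')$ on either side.
3. *T-forms.* A formula $\exists u\Theta$ on the left is replaced by $R^u_a\Theta$, or $\neg\exists u\Theta$ on the right by $\neg R^u_a\Theta$. The indicator $Ea$ is added on the left. Here $a\in V_T$ is *fresh*, that is, absent from the conclusion.
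4. *F-forms.* Let $Ea$ be on the left. Then $R^u_a\Theta$ may be added beside $\exists u\Theta$ on the right, and $\neg R^u_a\Theta$ beside $\neg\exists u\Theta$ on the left.
5. The form Ed, which branches on the side of $Eu$, and the form Ev, which adds $Ea$ on the left for a fresh $a$.

In variants of the T- and F-forms the quantifier stands under a renomination, to which the pair $u,a$ is appended. For convenience we allow a principal formula to be retained among the side formulas.

The calculi $C^{QCT}$ and $C^{QCTR}$ also have the forms
$$\frac{\Gamma\vdash\Delta,\Theta,\neg\Theta}{{\sim}\Theta,\Gamma\vdash\Delta},\qquad
\frac{\Theta,\Gamma\vdash\Delta\qquad\neg\Theta,\Gamma\vdash\Delta}{\Gamma\vdash\Delta,{\sim}\Theta}.$$
The calculi $C^{QCF}$ and $C^{QCFR}$ have instead
$$\frac{\Gamma\vdash\Delta,\Theta\qquad\Gamma\vdash\Delta,\neg\Theta}{\neg{\sim}\Theta,\Gamma\vdash\Delta},\qquad
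\frac{\Theta,\neg\Theta,\Gamma\vdash\Delta}{\Gamma\vdash\Delta,\neg{\sim}\Theta}.$$
We call these four the *calculi with complement*. The *complement-free calculi* are $C^{QT}$, $C^{QF}$, $C^{QTF}$ and $C^{QTFR}$.

**Closure conditions for sequents.** In all eight calculi a sequent is closed if a formula occurs on both sides (C), or if the left side contains $R(Eu)$ where $R$ deletes $u$ (CF). The remaining conditions are these.

| Condition | Meaning | Calculi |
|---|---|---|
| CL | some $\Theta,\neg\Theta$ on the left | $C^{QT},C^{QCT}$ |
| CR | some $\Theta,\neg\Theta$ on the right | $C^{QF},C^{QCF}$ |
| CLR | both CL and CR | $C^{QTF}$ |
| $\mathrm C_{\neg\sim}$ | some $\neg{\sim}\Theta$ on the left | $C^{QCT},C^{QCTR}$ |
| $\mathrm C_{\sim}$ | some ${\sim}\Theta$ on the right | $C^{QCF},C^{QCFR}$ |

**Cut, weakening and width.** *Cut* infers $\Gamma\vdash\Delta$ from $\Gamma\vdash\Delta,\Theta$ and $\Theta,\Gamma\vdash\Delta$. *Weakening* infers a sequent from any subsequent of it. Both are sound for the consequence relations of all eight calculi.

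The *width* of a derivation is the largest number of free totally unessential names in one of its sequents. It never exceeds $|V_T|$.

## 2. The sequents $\Sigma_n$ and their derivations

Fix $n\ge3$. A *node* is a binary word of length at most $n$. The root is the empty word $\lambda$. The set of leaves, the words of length $n$, is $L$, and the other nodes are *inner*. The parent of $w\ne\lambda$ is $w^-$. A node is *under* $w$ if it has $w$ as a prefix, so $w$ is under itself.

**Patterns.** Let $G=\mathbb Z_3^{L\times L}$, with basis vectors $[i,j]$. A *pattern* is a triple $(-,I,g)$ or $(+,I,g)$, where $\varnothing\ne I\subseteq L$ and $g\in G$. Patterns are partially ordered by the following relations and no others:

- $(-,I,g)\le(-,J,g)$ if $I\supseteq J$;
- $(+,I,g)\le(+,J,g)$ if $I\subseteq J$;
- $(-,I,g)\le(+,J,g+[i,j])$ if $i\in I$ and $j\in J$.

A vector $t\in\{0,1,2\}^L$ is *proper* if it differs from $(1,\dots,1)$. If a proper $t$ has a zero, the patterns *over* $t$ are the triples $(-,\{\ell:t_\ell=0\},g)$. Otherwise they are the triples $(+,\{\ell:t_\ell=2\},g)$.

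Let $X_\ell$ consist of all patterns except those $(-,I,g)$ with $\ell\in I$. Let $Y_\ell$ consist of all patterns except those $(+,I,g)$ with $\ell\in I$. A pattern over $t$ belongs to $X_\ell$ if $t_\ell\ge1$, and to $Y_\ell$ if $t_\ell\le1$.

**Statement 1.** *Let $t\le t'$ be proper vectors. Every pattern over $t$ is below a pattern over $t'$, and every pattern over $t'$ is above a pattern over $t$.*

*Proof.* If both vectors have a zero, or neither has, keep the component $g$. Otherwise there are $i,j$ with $t_i=0$ and $t'_j=2$. Add $[i,j]$ to go up, and subtract it to go down. ∎

**Statement 2.** *There are no families $\xi_\ell\in X_\ell$ and $\zeta_\ell\in Y_\ell$ ($\ell\in L$) with $\xi_\ell\le\zeta_m$ for all $\ell,m\in L$.*

*Proof.* Suppose such families exist. If $\xi_\ell=(+,I,g)$, take $m\in I$. Then $\zeta_m\ge\xi_\ell$ contradicts $\zeta_m\in Y_m$. Dually, no $\zeta_m$ has sign $-$.

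Hence $\xi_\ell=(-,I_\ell,g_\ell)$ and $\zeta_m=(+,J_m,h_m)$, with $\ell\notin I_\ell$ and $m\notin J_m$. So every difference $h_m-g_\ell$ is a basis vector $[i,j]$ with $i\ne\ell$ and $j\ne m$.

Suppose $g_\ell\ne g_{\ell'}$. For every $m$,
$$g_{\ell'}-g_\ell=(h_m-g_\ell)-(h_m-g_{\ell'})$$
is a difference of two distinct basis vectors. Since $1\ne-1$ in $\mathbb Z_3$, the left side determines the first of them. Thus $h_m-g_\ell=[i,j]$ does not depend on $m$, which fails for $m=j$.

Therefore all $g_\ell$ are equal. For fixed $m$ the vector $h_m-g_\ell=[i,j]$ then does not depend on $\ell$, which fails for $\ell=i$. ∎

**The sequents.** For a predicate symbol $q$ write $q(u,u')=R^{x,y,z}_{u,u',u'}q$ and $q(u)=q(u,u)$. For a formula $\Theta$ whose only free name is $x$, write $\Theta(u)=R^x_u\Theta$.

We use symbols $p_\xi$ for patterns $\xi$, symbols $e_w,f_w$ for nodes $w\ne\lambda$, and symbols $s_\ell$ for leaves $\ell$. For a leaf $\ell$ under $w$ define formulas with the single free name $x$:
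$$\Phi_{\ell,\lambda}=\bigvee_{\xi\in X_\ell}p_\xi(x),\qquad
\Psi_{\ell,\lambda}=\bigwedge_{\zeta\in Y_\ell}\ \bigvee_{\xi\not\le\zeta}p_\xi(x),$$
and, for $w\ne\lambda$,
$$\Phi_{\ell,w}=\forall y\big(f_w(x,y)\vee\Phi_{\ell,w^-}(y)\big),\qquad
\Psi_{\ell,w}=\exists y\big(e_w(x,y)\wedge\Psi_{\ell,w^-}(y)\big).$$

The left side of $\Sigma_n$ consists of the following formulas, for all inner nodes $v$ and leaves $\ell$:
$$M_v=\forall x\forall y\exists z\big(e_{v0}(x,z)\wedge e_{v1}(y,z)\big),\qquad
A_\ell=\exists x\forall y\big(s_\ell(x,y)\vee\Phi_{\ell,\ell}(y)\big).$$
The right side consists of the following, for all nodes $w\ne\lambda$ and leaves $\ell$:
$$D_w=\exists x\exists y\big(e_w(x,y)\wedge f_w(x,y)\big),\qquad
B_\ell=\exists x\forall y\big(s_\ell(x,y)\vee\Psi_{\ell,\ell}(y)\big).$$
The sequent $\Sigma_n$ contains only the names $x,y,z$, and it contains neither indicators nor $\sim$.

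**Construction of derivations.** A name $a$ is *good for* $w$ in a sequent if $Ea$ and all $\Phi_{\ell,w}(a)$ are on the left and all $\Psi_{\ell,w}(a)$ are on the right, where $\ell$ ranges over the leaves under $w$. A sequent *reduces to* $\Sigma'$ if it has a sequent tree in which all leaves except one, namely $\Sigma'$, are closed.

**Statement 3.** *Let $\Sigma$ contain $\Sigma_n$. The following hold in all eight calculi.*

1. *For a leaf $\ell$, using two fresh names $a,b$, $\Sigma$ reduces to a sequent in which $b$ is good for $\ell$.*
2. *If $a$ is good for $v0$ and $b$ for $v1$, then, using one fresh name $c$, $\Sigma$ reduces to a sequent in which $c$ is good for $v$.*
3. *If some name is good for $\lambda$, then $\Sigma$ is derivable without fresh names.*

*Proof.* We push renominations inward and simplify them without comment. In particular, $R^{x,y}_{a,c}(\Phi_{\ell,w}(y))$ becomes $\Phi_{\ell,w}(c)$, since $y\in\nu(\Phi_{\ell,w})$. The same holds for $\Psi_{\ell,w}$.

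1\. Apply a T-form to $A_\ell$ with $a$, and instantiate $B_\ell$ with $a$. Apply a T-form with $b$ to the resulting universal formula on the right. This puts $s_\ell(a,b)$ and $\Psi_{\ell,\ell}(b)$ on the right. Now instantiate the universal formula on the left with $b$. The branch with $s_\ell(a,b)$ closes, and the other has $\Phi_{\ell,\ell}(b)$ on the left.

2\. Instantiate $M_v$ with $a,b$ and apply a T-form with $c$. This puts $e_{v0}(a,c)$ and $e_{v1}(b,c)$ on the left. Let $\ell$ be under $v0$.

Instantiate $\Phi_{\ell,v0}(a)$ with $c$. The branch with $f_{v0}(a,c)$ closes after instantiating $D_{v0}$, and the other has $\Phi_{\ell,v}(c)$ on the left. Next instantiate $\Psi_{\ell,v0}(a)$ with $c$. The branch with $e_{v0}(a,c)$ on the right closes, and the other has $\Psi_{\ell,v}(c)$ on the right. Leaves under $v1$ are treated in the same way, using $b$.

3\. Let $a$ be good for $\lambda$. Decompose all $\Phi_{\ell,\lambda}(a)$ and $\Psi_{\ell,\lambda}(a)$ down to the formulas $p_\xi(a)$. A branch not closed by C would give a Boolean assignment making every $\Phi_{\ell,\lambda}$ true and every $\Psi_{\ell,\lambda}$ false. For each $\ell$, some $p_{\xi_\ell}$ with $\xi_\ell\in X_\ell$ is then true. For each $m$, some $\zeta_m\in Y_m$ is above all $\xi$ with $p_\xi$ true. This contradicts Statement 2. ∎

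**Theorem 1.** *In each calculus with complement, enriched with cut, $\Sigma_n$ has a derivation that uses only three totally unessential names. In it, $\sim$ is applied only to formulas with one free name.*

*Proof.* For $\Theta$ with the single free name $x$, put
$$N\Theta={\sim}(\Theta\vee{\sim}Ex)\ \text{ in } C^{QCT},C^{QCTR},\qquad
N\Theta=\neg{\sim}(\neg\Theta\vee{\sim}Ex)\ \text{ in } C^{QCF},C^{QCFR}.$$
If $Ea$ is on the left, then $(N\Theta)(a)$ on either side reduces to $\Theta(a)$ on the other side. There are four cases.

- *First definition, on the left.* The form for $\sim$ and the decomposition of $\vee$ put $\Theta(a)$ on the right.
- *First definition, on the right.* The three branches have $\Theta(a)$, ${\sim}Ea$ and $\neg{\sim}Ea$ on the left. The second yields $Ea$ on the right and closes by C. The third closes by $\mathrm C_{\neg\sim}$.
- *Second definition, on the right.* We obtain $\neg(\neg\Theta(a)\vee{\sim}Ea)$, and hence $\Theta(a)$, on the left.
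- *Second definition, on the left.* The three branches have $\Theta(a)$, ${\sim}Ea$ and $\neg{\sim}Ea$ on the right. The second closes by $\mathrm C_\sim$. The third yields $\neg Ea$ on the left, hence $Ea$ on the right, and closes by C.

Define
$$H_w=\exists x\bigwedge_{\ell\in L\text{ under }w}\big(\Phi_{\ell,w}\wedge N\Psi_{\ell,w}\big).$$
A formula $H_w$ on the left yields a good name for $w$ at the cost of one fresh name. A sequent with $H_w$ on the right and a good name for $w$ is derivable without fresh names.

Starting from $\Sigma_n$, cut successively on all $H_w$, taking children before parents. Call the branch that accumulates these formulas on the left the main branch. It contains no totally unessential names.

For a leaf $\ell$, the side branch with $H_\ell$ on the right closes with two names, by Statement 3(1). For an inner $v$, the side branch with $H_v$ on the right takes one name for $H_{v0}$, one for $H_{v1}$, and one for Statement 3(2). Finally, the main branch has $H_\lambda$ on the left and closes with one name, by Statement 3(3). Different branches may use the same three names. ∎

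**Theorem 2.** *In each complement-free calculus, enriched with weakening, $\Sigma_n$ has a derivation that uses only $n+2$ totally unessential names.*

*Proof.* We show by induction on $h$ that a good name for a node of length $n-h$ can be produced using $h+2$ available names. For $h=0$ use Statement 3(1).

For a node $v$ with $h>0$, first produce a good name for $v0$. Weaken away every added formula except those expressing that this name is good. This leaves $h+1$ available names, which suffice for $v1$. Weaken again and apply Statement 3(2), which is possible because $h+2\ge3$. At the root apply Statement 3(3). ∎

By the soundness of the forms, $\Sigma_n$ is therefore valid for the consequence relations of all eight calculi.

## 3. States and forcing

Since $\Sigma_n$ is valid, it has no ordinary counter-model. We construct a substitute in which at most $n$ objects are considered together.

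Objects will carry levels $0,1,2$. Level at least $1$ will make the formulas $\Phi$ true, and level at most $1$ will make the formulas $\Psi$ false. We must prevent level $1$ from being assembled at the root for all leaves at once.

**Sites and objects.** A *key* is a natural number. A *code* $\kappa$ assigns a key to every inner node. A *site* is a leaf together with an assignment of keys to its $n$ proper prefixes. Restricting a code $\kappa$ to the proper prefixes of $\ell$ gives a site $\kappa_\ell$.

There are two kinds of objects, and each object has a set of sites called its *range*.

- An *$\ell$-source*, for a leaf $\ell$, has as its range all sites with leaf $\ell$.
- A *$w$-object* $\alpha$, for a node $w$, carries a finite set $K_\alpha$ of forbidden keys and a key $k_\alpha(v)$ for each inner node $v$ under $w$. Its range consists of the sites with leaf under $w$ whose key at $v$ equals $k_\alpha(v)$ when $v$ is under $w$, and lies outside $K_\alpha$ when $v$ is a proper prefix of $w$.

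The range of a $\lambda$-object is thus $\{\kappa_\ell:\ell\in L\}$ for a single code $\kappa$.

**States.** A *state* has at most $n$ objects. Each object $\alpha$ has an *item* $\alpha(\sigma)$ at every site $\sigma$ of its range, and there are no other items. Items of sources are *bundles*, and items of the other objects are *points*. Two sources may share a bundle, and two other objects may share a point. Items at different sites are different.

A state also specifies an *incidence* relation between bundles and points at the same site, a *level* in $\{0,1,2\}$ for each item, and a pattern for each $\lambda$-object. It must satisfy four conditions.

- **S1.** The level of a bundle is at most the level of each point incident to it.
- **S2.** There is a finite set $K$ of keys such that every bundle at a site with no key in $K$ has level at most $1$.
- **S3.** For every code $\kappa$ there is a leaf $\ell$ such that no item at $\kappa_\ell$ has level $1$.
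- **S4.** The pattern of a $\lambda$-object is over the vector of levels of its items. This vector is proper by S3.

States are considered up to renaming of objects and items. The *restriction* of a state to some of its objects keeps those objects and their items. It is again a state.

An *extension* of $S$ is a pair $(S^+,\gamma)$, where $S^+$ is a state whose objects are $\gamma$ and those of $S$, and whose restriction to the latter is $S$. The object $\gamma$ may already belong to $S$, and it must do so if $S$ has $n$ objects.

We write $S\le S'$ if the two states differ only in levels and patterns, and each level and pattern in $S$ is at most the corresponding one in $S'$.

**Statement 4.** *Let $W$ be a state with fewer than $n$ objects, and $W_0$ a restriction of $W$. Let $(S^+,\gamma)$ be an extension of a state $S$.*

1. *If $S\le W_0$, then $W$ has an extension $(W^+,\gamma)$ whose restriction to the objects of $S^+$ is $\ge S^+$.*
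2. *If $S\ge W_0$, then $W$ has an extension $(W^+,\gamma)$ whose restriction to the objects of $S^+$ is $\le S^+$.*

*Proof.* If $\gamma$ belongs to $S$, take $W^+=W$. Otherwise add $\gamma$ to $W$ as a new object. Items of $\gamma$ that belong to $S$ are already present in $W$. Add each other item of $\gamma$ as a new item, with its incidences to the items of $S$ and no further incidences. There is at most one new item at each site. It remains to choose levels and, possibly, a pattern.

*Case 2.* Give new bundles level $0$. Give each new point the largest level in $W$ of a bundle incident to it, or $0$ if there is none. By S1 for $S^+$, these levels are at most those in $S^+$. Conditions S1 and S2 clearly hold. A new item of level $1$ appears only at a site where $W$ already has one, so S3 holds.

*Case 1.* Choose a finite set $K$ that witnesses S2 for $S^+$ and contains all keys $k_\alpha(v)$ of objects of $W$. Give new points level $2$. For a new bundle at $\sigma$, let $\mu$ be the least level in $W$ of a point incident to it, or $2$ if there is none. Give the bundle level $\min(\mu,1)$ if $\sigma$ has no key in $K$, and level $\mu$ otherwise. By S1 and S2 for $S^+$, these levels are at least those in $S^+$. Conditions S1 and S2 hold in $W^+$.

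Suppose that S3 fails for a code $\kappa$. Since $W$ satisfies S3, at some site $\kappa_\ell$ the only item of level $1$ is new. This item is a bundle, so $\gamma$ is an $\ell$-source. For this bundle $\mu\ne1$, because $W$ has no point of level $1$ at the site. Hence $\kappa_\ell$ has no key in $K$.

For each proper prefix $v$ of $\ell$, let $v^*$ be the child of $v$ that is not a prefix of $\ell$, and choose a leaf $m_v$ under $v^*$. There is an item at $\kappa_{m_v}$. It does not belong to $\gamma$, so it belongs to an object $\alpha_v$ of $W$. This cannot be a $w$-object with $w$ a prefix of $v$, since then $\kappa(v)=k_{\alpha_v}(v)\in K$. So $\alpha_v$ is an $m_v$-source, or a $w$-object with $w$ under $v^*$.

The subtrees rooted at the $n$ nodes $v^*$ are disjoint. The $n$ objects $\alpha_v$ are therefore distinct, although $W$ has fewer than $n$ objects. This contradiction proves S3.

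In either case, if $\gamma$ is a $\lambda$-object, its new vector of levels is proper by S3. Statement 1 gives a pattern over this vector that lies above (Case 1) or below (Case 2) the pattern of $\gamma$ in $S^+$. ∎

**Basic predicates.** For a $w$-object $\alpha$, write $\alpha\to\gamma$ if $\gamma$ is a $w^-$-object and every site $\sigma$ in the range of $\gamma$ with leaf under $w$ lies in the range of $\alpha$ and satisfies $\gamma(\sigma)=\alpha(\sigma)$.

For an $\ell$-source $\alpha$, write $\alpha\to\gamma$ if $\gamma$ is an $\ell$-object and $\alpha(\sigma)$ is incident to $\gamma(\sigma)$ throughout the range of $\gamma$.

For arguments $\alpha,\gamma$, each an object or undefined, we stipulate:

- $f_w$ holds iff $\alpha$ is a $w$-object and $\alpha\to\gamma$ fails;
- $e_w$ holds iff $f_w$ does not;
- $s_\ell$ holds iff $\alpha$ is an $\ell$-source and $\alpha\to\gamma$ fails;
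- $p_\xi$ holds iff $\alpha$ is a $\lambda$-object whose pattern is $\ge\xi$.

All other predicate symbols never hold.

**Forcing.** A formula is *admissible* if $\sim$ is applied in it only to sentences. Every complement-free formula is admissible. We use *mode F* for $C^{QF},C^{QCF},C^{QCFR}$ and *mode T* for the other five calculi.

Let $d$ be a finite partial map from names to objects of $S$. For admissible $\Theta$ we define simultaneously when $(S,d)$ *forces* $\Theta$ and when it forces $\neg\Theta$.

1. A predicate symbol $q$ is forced iff it holds for $d(x),d(y)$. The formula $\neg q$ is never forced in mode T and always forced in mode F.
2. $Eu$ is forced iff $d(u)$ is defined, and $\neg Eu$ iff it is not.
3. $\neg\neg\Theta$ is forced iff $\Theta$ is. A disjunction is forced iff some disjunct is. Its negation is forced iff the negations of both disjuncts are.
4. $R\Theta$ and $\neg R\Theta$ are forced at $d$ iff $\Theta$ and $\neg\Theta$, respectively, are forced at the renominated data.
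5. Let $d_0$ be the restriction of $d$ to $fn(\exists u\Theta)$, and $S_0$ the restriction of $S$ to the values of $d_0$. Then $\exists u\Theta$ is forced iff $(S^+,d_0[u\mapsto\gamma])$ forces $\Theta$ for some extension $(S^+,\gamma)$ of $S_0$. The formula $\neg\exists u\Theta$ is forced iff every such pair forces $\neg\Theta$.
6. In mode T, ${\sim}\Theta$ is forced iff neither $\Theta$ nor $\neg\Theta$ is, and $\neg{\sim}\Theta$ is never forced. In mode F, ${\sim}\Theta$ is always forced, and $\neg{\sim}\Theta$ is forced iff $\Theta$ and $\neg\Theta$ are not both forced.

In both modes, $\wedge$ means conjunction and $\forall$ ranges over all extensions of the restricted state.

**Statement 5.** *For admissible $\Theta$ the following hold.*

1. *Locality: whether $\Theta$ is forced depends only on the restriction of $d$ to $fn(\Theta)$ and on the restriction of $S$ to its values.*
2. *Monotonicity: if $S\le S'$ and $(S,d)$ forces $\Theta$, then $(S',d)$ forces $\Theta$.*
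3. *In mode T at most one of $\Theta,\neg\Theta$ is forced. In mode F at least one is.*

*Proof.* Each part is a simultaneous induction for $\Theta$ and $\neg\Theta$. Parts 1 and 3 follow directly from the clauses.

For part 2, the predicates $e_w,f_w,s_\ell$ ignore levels and patterns, and $p_\xi$ is monotone. Negated predicate symbols have constant values. By locality so do sentences, which settles clause 6. Clauses 2–4 are immediate.

In clause 5 we have restrictions $S_0\le S'_0$. Every extension of $S_0$ is below an extension of $S'_0$, and every extension of $S'_0$ is above an extension of $S_0$. This is trivial when the chosen object is old. When it is new, the restrictions have fewer than $n$ objects and Statement 4 applies. The first fact gives the induction step for $\exists u\Theta$, and the second gives it for $\neg\exists u\Theta$. ∎

## 4. The counter-model existence theorem. The lower bound theorem

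A pair $(S,d)$ *refutes* a sequent if it forces every formula on the left and none on the right.

**Theorem 3.** *In both modes, the empty state with the empty data refutes $\Sigma_n$.*

*Proof.* Let $\alpha$ be a $w$-object of some state, and let $\ell$ be a leaf under $w$. Consider the items of $\alpha$ at sites with leaf $\ell$. We claim:

- (i) if all have level at least $1$, then $\Phi_{\ell,w}$ is forced at $x\mapsto\alpha$;
- (ii) if all have level at most $1$, then $\Psi_{\ell,w}$ is not forced at $x\mapsto\alpha$.

We use induction on the length of $w$. For $w=\lambda$, let $\zeta$ be the pattern of $\alpha$. In (i) we have $\zeta\in X_\ell$, and $p_\zeta$ holds. In (ii) we have $\zeta\in Y_\ell$, and the conjunct indexed by $\zeta$ fails.

For $w\ne\lambda$, only extensions by an object $\gamma$ with $\alpha\to\gamma$ matter. The items of such a $\gamma$ at sites with leaf $\ell$ are items of $\alpha$, so the induction hypothesis applies. This proves the claim.

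We now check the four kinds of formulas in $\Sigma_n$.

*$D_w$ is not forced,* because $e_w$ and $f_w$ never hold together.

*$A_\ell$ is forced.* Take the state with a single $\ell$-source $\alpha$, all of whose bundles have level $1$. It satisfies S3 because there are other leaves. In any extension by $\gamma$, either $s_\ell$ holds for $\alpha,\gamma$, or $\alpha\to\gamma$. In the second case all items of $\gamma$ have level at least $1$ by S1, and (i) applies.

*$B_\ell$ is not forced.* Take any state with a single object $\alpha$. If $\alpha$ is an $\ell$-source, add an $\ell$-object $\gamma$ whose forbidden set $K_\gamma$ witnesses S2. Let each $\gamma(\sigma)$ be a new point, incident to $\alpha(\sigma)$ and of the same level. If $\alpha$ is not an $\ell$-source, add an $\ell$-object $\gamma$ with new points of level $0$ and no incidences.

Either construction gives a state, since level $1$ appears at no new site. In it, $s_\ell$ fails for $\alpha,\gamma$, and (ii) applies to $\gamma$.

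*$M_v$ is forced.* Take any state with objects $\alpha,\beta$, possibly equal. We add a $v$-object $\gamma$, which is allowed since $n\ge3$.

Suppose first that $\alpha$ is a $v0$-object and $\beta$ a $v1$-object. Put $K_\gamma=K_\alpha\cup K_\beta$, choose $k_\gamma(v)\notin K_\gamma$, and copy the other keys from $\alpha$ and $\beta$. Every site in the range of $\gamma$ then lies in the range of $\alpha$ or of $\beta$, and we give $\gamma$ the item of that object. Thus $\alpha\to\gamma$ and $\beta\to\gamma$.

If $\alpha$ is not a $v0$-object, then $e_{v0}$ holds for $\alpha,\gamma$ automatically. In that case omit $K_\alpha$, and under $v0$ use arbitrary keys and new points of level $0$ without incidences. Treat $\beta$ in the same way.

No item of level $1$ is added, so S3 holds. If $v=\lambda$, give $\gamma$ any pattern over its vector of levels. In all cases $e_{v0}$ holds for $\alpha,\gamma$ and $e_{v1}$ holds for $\beta,\gamma$. ∎

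**Theorem 4 (lower bound).** *Let $n\ge3$. In each of $C^{QT},C^{QF},C^{QTF},C^{QTFR}$, enriched with cut and weakening, every derivation of $\Sigma_n$ has width at least $n+1$. The same holds in the calculi with complement, so enriched, for derivations in which $\sim$ is applied only to sentences.*

*Proof.* Suppose such a derivation has width at most $n$. We follow a branch from its root and attach to each sequent a refuting pair $(S,d)$. We require that $d$ be defined only on free totally unessential names of the sequent, and that every object of $S$ be a value of $d$.

Theorem 3 provides the first pair. At each step it is enough to refute a premise by a pair whose data are defined only on totally unessential names. By locality, restricting that pair then restores the requirement.

*Equivalent transformations, decompositions, forms for $\sim$, Ed, cut and weakening.* The same pair refutes a premise, by the forcing clauses and locality. For the deletion of an unessential upper name, recall that no name of $\nu(\Theta)$ is free in $\Theta$. For the simplifications that require $Eu$ on the right, clause 2 shows that $d(u)$ is undefined.

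*The form Ev.* Assign any object of $S$ to the fresh name. If $S$ is empty, first replace it by any state with one object.

*F-forms.* Since $Ea$ is forced, $d(a)$ is an object of $S$. Let $S_0$ be the restricted state in clause 5. The restriction of $S$ to $d(a)$ and the objects of $S_0$ is an extension of $S_0$. Hence, if $\exists u\Theta$ is not forced, neither is $R^u_a\Theta$. If $\neg\exists u\Theta$ is forced, so is $\neg R^u_a\Theta$.

*T-forms.* The premise has all free names of the conclusion together with the fresh name $a$. Therefore $S$ has at most $n-1$ objects.

Suppose $\exists u\Theta$ is on the left. Some extension $(S^+,\gamma)$ of $S_0$ forces $\Theta$ with $u\mapsto\gamma$. Apply Statement 4(1) to this extension, with $W=S$ and $W_0=S_0$. By monotonicity and locality, $(W^+,d[a\mapsto\gamma])$ forces $R^u_a\Theta$. It also forces $Ea$. The side formulas keep their values, because $a$ is fresh and $S$ is a restriction of $W^+$.

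Suppose instead that $\neg\exists u\Theta$ is on the right. Some extension of $S_0$ fails to force $\neg\Theta$. Statement 4(2), monotonicity and locality give a pair $(W^+,d[a\mapsto\gamma])$ that does not force $\neg R^u_a\Theta$, and the side formulas again keep their values.

For the variants of the T- and F-forms with an outer renomination, apply the same arguments to the renominated data.

The branch ends in a closed sequent that is refuted. But C is impossible for a refuted sequent, and CF is excluded by clauses 2 and 4. Statement 5(3) excludes CL and CLR in mode T, and CR in mode F. Clause 6 excludes $\mathrm C_{\neg\sim}$ in mode T and $\mathrm C_\sim$ in mode F. This is a contradiction. ∎

The theorem places no restriction on the length of a derivation, the depth of its cut formulas, or their bound names. Together with Theorem 1 it also shows where the saving comes from. Complements of sentences do not remove the lower bound, while complements of formulas with one free name do.

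**Theorem 5.** *Let $|V_T|\ge3$ and $|V\setminus V_T|\ge3$, and enrich the calculi with cut and weakening. Then $C^{QCT}$ and $C^{QT}$ derive the same finite complement-free sequents if and only if $V_T$ is infinite. The same holds for $C^{QCF}$ and $C^{QF}$.*

*Proof.* If $V_T$ is finite, apply Theorems 1 and 4 with $n=|V_T|$. If it is infinite, then by Theorems 10 and 16 of [1] each calculus derives exactly the finite sequents valid for its consequence relation. Adding sound forms does not change this. In each pair the two relations agree on complement-free sequents. ∎

**Classical form.** Let LK be Gentzen's calculus with cut, in a relational language without equality. Let MLK be its restriction to *monotone* formulas, those built from atoms by $\wedge,\vee,\forall,\exists$.

**Theorem 6.** *For every $n\ge3$ there is a sequent of monotone three-variable sentences that has an LK proof with at most three free variables in each sequent, while every MLK proof of it has a sequent with more than $n$ free variables.*

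*Proof.* Read $\Sigma_n$ with ordinary unary and binary predicate symbols, and with substitution in place of renomination. Each subformula has at most three free variables, so three variables suffice to write it. The derivation of Theorem 1, with $N=\neg$ and without indicators, gives the LK proof.

For the lower bound, define forcing as in Section 3, with the derived clauses for $\wedge$ and $\forall$. Forcing respects substitution of variables, because clause 5 depends only on the objects assigned to the free variables.

Repeat the proof of Theorem 4, now keeping $d$ defined on all free variables of the current sequent. A variable that first appears in a premise, and is not an eigenvariable, is treated as in the form Ev. Instantiation rules are treated as F-forms and eigenvariable rules as T-forms. A vacuous quantifier needs no new object, by locality and the fact that every state has an extension. The branch again ends in a refuted initial sequent, which is impossible. ∎

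## Conclusion

For the calculi of [1] for T-, F- and TF-consequence, enriched with cut and weakening, no finite stock of totally unessential names compensates for the absence of the predicate complement. The sequents $\Sigma_n$ are derivable with three such names when the complement is available, and need $n+1$ or $n+2$ when it is not. The same separation holds between classical and monotone first-order proofs.

We have not decided which of the two values is exact. The size of $\Sigma_n$ is doubly exponential in $n$, and we have not tried to minimize it. We also do not know whether the separation occurs for sequents with only two names.

## References

1. Nikitchenko M., Shkilniak O., Shkilniak S. Sequent calculi of first-order logics of partial predicates with extended renominations and composition of predicate complement. *Proc. UkrPROG 2020*.
2. Nikitchenko M., Shkilniak S. Algebras and logics of partial quasiary predicates. *Algebra and Discrete Mathematics* 23 (2017), 263–278.
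3. Monk J. D. Provability with finitely many variables. *Proc. Amer. Math. Soc.* 27 (1971), 353–358.
4. Maddux R. A sequent calculus for relation algebras. *Ann. Pure Appl. Logic* 25 (1983), 73–101.
5. Hirsch R., Hodkinson I., Maddux R. Provability with finitely many variables. *Bull. Symbolic Logic* 8 (2002), 348–379.
6. Atserias A., Galesi N., Pudlák P. Monotone simulations of non-monotone proofs. *J. Comput. System Sci.* 65 (2002), 626–638.
7. Baaz M., Leitsch A. Cut normal forms and proof complexity. *Ann. Pure Appl. Logic* 97 (1999), 127–177.
8. Paterson M., Hewitt C. Comparative schematology. *Record of the Project MAC Conference on Concurrent Systems and Parallel Computation* (1970), 119–127.
9. Stolboushkin A. Finitely monotone properties. *Proc. LICS* (1995), 324–330.
10. Cai J.-Y., Fürer M., Immerman N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12 (1992), 389–410.
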